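# Odds, Not Verdicts: The Price of Poisoning in Language Generation in the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

When novelty is measured against the span of everything said, a generator can defeat itself: an early guess, together with later examples, may span the whole target language. This failure, called poisoning, has been studied for deterministic generators. We ask how much of it survives coin flips. The *value* of a span is the best success probability on its hardest countable class of languages without finite cores. We prove that the possible values are exactly $[0,\tfrac12]\cup\{1\}$. One configuration, a *ladder*, decides on which side of the gap a span lies. Every possible value occurs for a lattice of statements, but a modular lattice has value $1/d$, where $d$ is the supremum of the finite $j$ for which it contains a chain of type $\omega^j$. In classical logic, $d$ is the Cantor–Bendixson rank of the space of complete theories. Finally, if the languages of a classical logic are deductively closed, every countable class without finite cores can be generated with probability $1-\varepsilon$, although probability one may be impossible.

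## 1 Introduction

A generator has been told that $p_1,\dots,p_t$ are true and must add something that does not follow. If it says $p_{t+1}$ and is later told $\neg p_{t+1}$, the conversation is inconsistent and nothing will be new again. It could instead say "$p_{t+1}$ or $\ell_1$ or … or $\ell_{20}$", with twenty fresh literals whose signs it draws at random. This sentence is still new, and it is true whenever $p_{t+1}$ is. Yet any fixed world contradicts it with probability at most $2^{-20}$.

The first answer is an instance of *poisoning*. Anonymous (2027) discovered it by extending the model of Kleinberg & Mullainathan (2024) so that each output must avoid the span of the examples and of all earlier outputs. That paper shows that poisoning is harmless for locally Noetherian spans, and that it defeats every deterministic generator in a logic with explosion. The second answer suggests a quantitative question: *for a given span, with what probability can poisoning be avoided?* We call this probability the *value* of the span.

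**One, or at most a half.** No span has a value strictly between $1/2$ and $1$ (Theorem 4.1). If every countable class without finite cores can be generated with probability above $1/2$, then every such class can be generated with probability $1-\varepsilon$. This boosting is not possible class by class, since a single class can have any value in $[0,1]$. There is no other gap: every real number in $[0,1/2]$ is the value of a span (Theorem 5.1).

**The modular law makes the odds discrete.** In most familiar logics the statements form a distributive, hence modular, lattice. The value is then one of $1,\frac12,\frac13,\dots,0$, and it can be read off the chains of ever stronger statements (Theorem 6.1). It is $1$ for algebraically closed fields, $2^{-m}$ for monadic logic with equality and $m$ predicates, and $0$ for Peano arithmetic.

**Theories can be hedged.** These worst cases use languages that omit some of their own consequences. If the targets are deductively closed, random weakening overcomes poisoning in every countable classical logic (Theorem 7.1). One family of truth assignments has value $0$ when described by literals and value $1$ when described by sentences.

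*Table 1: The odds against poisoning.*

| setting | value | result |
|---|---|---|
| any span without a ladder | $1$ | Theorem 4.1 |
| any span with a ladder | at most $1/2$; all of $[0,1/2]$ occurs | Theorems 4.1, 5.1 |
| modular lattice of statements | $1/d$ | Theorem 6.1 |
| classical logic | $1/(\text{Cantor–Bendixson rank})$ | Corollary 6.2 |
| classical logic, deductively closed targets | $1$ | Theorem 7.1 |

**Related work.** Spans, cores and poisoning come from Anonymous (2027), the closest work, whose generators are deterministic. The finite-witness characterization of Li et al. (2026) and the logical novelty of Mullins (2026) compare an output with the examples only, so poisoning does not arise there. Cai et al. (2026) use randomness to improve density. Kleinberg & Wei (2025) study density through the Cantor–Bendixson rank of a class of languages, whereas our rank belongs to the logic. Hierarchies of success probabilities are familiar for computable identification, both discrete (Pitt, 1989) and without a gap (Meyer, 1997). Our bounds do not involve computability.

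We borrow three tools: the critical languages of Kleinberg & Mullainathan (2024), the combinatorial lemma of Pták (1959), and the additivity argument for Krull dimension in modular lattices (Rentschler & Gabriel, 1967). Ladders are relatives of the triangular patterns that obstruct minimax theorems for infinite games (Hanneke et al., 2021; Holzman, 2023).

## 2 Model

### 2.1 Spans, cores and poison

The universe $\mathcal X$ of strings is countably infinite. A *span* is a monotone map $\Psi$ on its subsets with $E\subseteq\Psi(E)$. A *finite core* of $A$ is a finite $C\subseteq A$ with $A\subseteq\Psi(C)$. A set that has none is *coreless*, and is necessarily infinite. A class of languages is *admissible* if it is countable and its languages are coreless.

The adversary fixes in advance a target $K$ in a known class $\mathcal H$ and a complete enumeration $x_1,x_2,\dots$ of $K$, possibly with repetitions. After seeing $x_1,\dots,x_t$, the generator outputs $\hat x_t$. Write
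$$S_t=\{x_1,\dots,x_t\},\qquad E_t=S_t\cup\{\hat x_1,\dots,\hat x_{t-1}\}.$$
The generator *succeeds* at round $t$ if $\hat x_t\in K\setminus\Psi(E_t)$. It *wins* if it succeeds at all but finitely many rounds. Strings outside $\Psi(E_t)$ are *novel*.

A string $y$ *poisons* a coreless set $A$ if $A\cup\{y\}$ has a finite core. Let $P(A)$ be the set of these strings. We use two immediate facts.

- **(F1)** If $A$ has a finite core $C$ and $F$ is finite, then $A\cup F$ has the finite core $C\cup F$.
- **(F2)** A generator that ever outputs some $y\in P(K)$ loses on $K$, because a core of $K\cup\{y\}$ eventually lies in $E_t$.

### 2.2 The value

A *randomized generator* is a deterministic generator indexed by a random seed, with each output measurable in the seed. The adversary knows the generator but not the seed. The generator *guarantees* $q$ on $\mathcal H$ if it wins with probability at least $q$ on every enumeration of every $K\in\mathcal H$.

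**Definition 2.1 (Value).** The value $\operatorname{val}(\mathcal H)$ is the supremum of the $q\in[0,1]$ that some generator guarantees on $\mathcal H$. The value of the span is
$$\operatorname{Val}(\Psi)=\inf\{\operatorname{val}(\mathcal H):\mathcal H\text{ admissible}\}.$$

The infimum is attained, since a countable union of admissible classes is admissible. No generator wins on a language with a finite core. On the other hand, if only the examples count as said, every admissible class has a deterministic generator (Anonymous, 2027, Proposition 5.1). So $1-\operatorname{Val}(\Psi)$ is the loss caused by the generator's own outputs.

### 2.3 Lattices of statements

In a *lattice span*, each string denotes an element of a lattice $\Lambda$ with a least element, and every element is denoted by some string. We use the same symbol for a string and its element. Read $x\le y$ as "$y$ entails $x$". The join $x\sqcup y$ asserts both statements, and the meet $x\sqcap y$ is their strongest common consequence. The span is
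$$\Psi(E)=\{x:x\le\textstyle\bigsqcup F\text{ for some finite }F\subseteq E\}.$$
The lattice is *modular* if $a\le c$ implies $a\sqcup(b\sqcap c)=(a\sqcup b)\sqcap c$. Classical and intuitionistic logic give modular lattices.

## 3 Two principles: permit and relay

All our generators come from one construction, and all our bounds on the value from one observation.

A *rule* assigns to each finite transcript a set of *permitted* distributions, each finitely supported on novel strings. To permit a string means to permit its point mass. A language is *live* at round $t$ if it contains $S_t$ and the support of some permitted distribution.

**Lemma 3.1 (Permit and relay).** *Let $\mathcal H$ be countable.*

(a) (Permit.) *For every rule there is a generator that at each round either repeats $x_1$ or samples from a permitted distribution, and that wins whenever the target is live at all sufficiently late rounds. It is deterministic if only point masses are permitted.*

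(b) (Relay.) *Suppose a generator guarantees $q$ on $\mathcal H$, and let $\eta>0$. On every enumeration of a language in $\mathcal H$, each sufficiently late round succeeds with probability at least $q-\eta$.*

*Proof idea.* For (a), select a critical language among the live ones. Part (b) is continuity of probability. Proofs in Appendix A. □

The adversary uses (b) in phases. It follows one language up to such a round, then continues the same prefix as an enumeration of another language. The earlier outputs, as functions of the seed, do not change. Success events from different phases therefore lie in one probability space, where poisoning can make them incompatible. The stream depends on the generator but never on its seed.

## 4 The gap, for every span

A *ladder* is an infinite sequence $o_1,o_2,\dots$ such that

1. $o_i\notin\Psi(\{o_1,\dots,o_{i-1}\})$ for every $i$;
2. for all $1\le n<m$, some coreless set contains $o_1,\dots,o_n$ and is poisoned by each of $o_{n+1},\dots,o_m$.

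**Theorem 4.1 (One, or at most a half).** *A span without a ladder has value $1$. A span with a ladder has value at most $1/2$.*

*Proof idea.* On a ladder, almost all the seeds that succeed at a late round poison one common alternative. Without a ladder, Pták's lemma lets the generator spread its output so thinly that each coreless set containing the history is poisoned with tiny probability. These risks can be made summable. Proof in Appendix B. □

**Example 4.2 (Two explosions).** Let the strings be the literals $p_j,\neg p_j$ for $j\ge1$.

(i) Let a set span everything if it contains a complementary pair, and only itself otherwise. Consider the literal sets of the assignments with finitely many false variables. Anonymous (2027, Example 5.5) shows that this class has no deterministic generator. In fact its value is $0$.

(ii) Suppose that, in addition, any two distinct negative literals span everything. This span has no ladder and so has value $1$. Yet no generator guarantees $1$ on the assignments with at most one false variable.

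## 5 Every other value occurs

**Theorem 5.1 (The spectrum).** *Every $p\in[0,1/2]$ is the value of a lattice span. Hence the set of values of spans is exactly $[0,1/2]\cup\{1\}$. In contrast, every $p\in[0,1]$ is the value of some admissible class.*

*Proof idea.* The adversary passes through $n+1+k$ languages. A seed can serve all of the first $n$, but at most $r$ of them if it also serves the next one. Each of the last $k$ needs seeds of its own. Serving every language with probability $p$ then requires total probability $p(k+2-r/n)$. We realize these constraints in a lattice and show that, for $k\ge1$, its other coreless languages cost nothing more. Proof in Appendix C. □

## 6 Modular lattices: the reciprocal of a dimension

For a lattice $\Lambda$, let $d(\Lambda)\in\{0,1,\dots,\infty\}$ be the supremum of the finite $j$ such that $\Lambda$ contains a chain of order type $\omega^j$. If $d(\Lambda)=0$, there are no coreless sets.

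**Theorem 6.1 (Modular lattices).** *Let $\Psi$ be a lattice span with $d=d(\Lambda)\ge1$. Then $\operatorname{Val}(\Psi)\le1/d$, where $1/\infty=0$, and equality holds if $\Lambda$ is modular. If $\Lambda$ is modular and $d$ is finite, then on every admissible class a uniform choice among $d$ deterministic generators guarantees $1/d$.*

*Proof idea.* Along a chain of type $\omega^d$, the adversary slows down $d-1$ times, and a success at one speed spans all the later targets. Conversely, the $j$th generator never strengthens the history by an interval as long as $\omega^j$. Modularity ensures that such steps cannot add up to a long interval, even together with later examples. Proof in Appendix D. □

Theorem 5.1 shows that modularity cannot be dropped.

A *classical span* is consequence modulo a consistent background theory $\Gamma$, on the sentences of a countable propositional or first-order language. Let $\Omega$ be the compact space of completions of $\Gamma$. Put $\Omega^{(0)}=\Omega$, and let $\Omega^{(j+1)}$ be the set of non-isolated points of $\Omega^{(j)}$.

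**Corollary 6.2 (Classical logic).** *If $\Omega$ is infinite, the classical span has value $1/\rho$, where $\rho=\sup\{j\in\mathbb N:\Omega^{(j)}\ne\emptyset\}$.*

For algebraically closed fields, the only non-isolated completion is that of characteristic zero, so the value is $1$. With equality and $m$ unary predicates, a completion specifies a size in $\{0,1,\dots,\infty\}$ for each of $2^m$ cells. Its rank is the number of infinite cells, so the value is $2^{-m}$. Peano arithmetic has no isolated completion, by the Gödel–Rosser theorem, so its value is $0$.

## 7 Theories: coins overcome explosion

A language $K$ is *deductively closed* if $\Psi(K)=K$. For a classical span, such a language is coreless exactly when it is not finitely axiomatizable over $\Gamma$.

**Theorem 7.1 (Hedging).** *For every classical span, every admissible class of deductively closed languages has value $1$. The value need not be attained: in propositional logic with infinitely many variables, no generator guarantees $1$ on the complete theories of the assignments with finitely many false variables.*

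*Proof idea.* The set of completions that satisfy a coreless set has a boundary point. A sentence can poison the set only by being false at that point. Deductive closure lets the generator weaken its output until it excludes only a small random region. Proof in Appendix E. □

In pure propositional logic the weakening can be the one from the introduction. The generator takes a novel sentence of its selected language and disjoins $\lceil\log_2(t(t+1)/\varepsilon)\rceil$ randomly signed fresh variables.

## 8 Discussion

Randomness separates failures that look alike to a deterministic generator. Explosion on literals has value $0$. The same assignments, described by full sentences, have value $1$, because a generator allowed to make weaker claims can spread its risk. For a span as a whole, either all but $\varepsilon$ of the risk can be removed or at least half of it remains.

**Open problems.** (1) Which nonclassical logics satisfy Theorem 7.1? (2) Does the gap persist when the generator must succeed after a number of examples that depends only on the target?

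## A The two principles

**Proof of Lemma 3.1.** *(a)* List the class as $K_1,K_2,\dots$. At round $t$, call an index $i\le t$ *critical* if $K_i$ is live and is contained in every live $K_j$ with $j<i$. If no index is critical, output $x_1$. Otherwise take the largest critical $i$ and sample from a permitted distribution supported on $K_i$. There are only countably many transcripts, so fixing one such choice for each defines a measurable generator.

Let the target be $K_z$. Each $K_j$ with $j<z$ and $K_z\not\subseteq K_j$ eventually misses an example and is never live again. If $K_z$ is live at all late rounds, it follows that $z$ is critical at all late rounds. The selected language is then contained in $K_z$, so the output is valid and novel.

*(b)* The events "every round from $t$ on succeeds" increase with $t$, and their union has probability at least $q$. □

## B The gap

### B.1 A ladder costs a half

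Let $(o_i)$ be a ladder. The set $L=\{o_1,o_2,\dots\}$ is coreless by the first condition and monotonicity. Choose sets $L_{n,m}$ as in the second condition. Together with $L$ they form an admissible class. Suppose a generator guarantees $q$ on it, and let $\eta>0$.

Enumerate $L$ in order. By Lemma 3.1(b), some round $n$ succeeds with probability at least $q-\eta$. A successful output is some $o_i$ with $i>n$. So for some $m$, the output lies in $\{o_{n+1},\dots,o_m\}$ with probability at least $q-2\eta$.

Continue the prefix $o_1,\dots,o_n$ as an enumeration of $L_{n,m}$. By (F2), the generator loses on that event. Hence $q\le1-(q-2\eta)$, and letting $\eta\to0$ gives $q\le1/2$. □

### B.2 The cautious generator

Fix $\varepsilon>0$ and put $\delta_t=\varepsilon/(t(t+1))$. The *cautious rule* permits a finitely supported distribution $\mu$ on novel strings at round $t$ if
$$\mu(P(A))\le\delta_t\quad\text{for every coreless }A\supseteq E_t.$$
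The *cautious generator* is the one that Lemma 3.1(a) gives for this rule.

**Lemma B.1 (Protection).** *Fix a target $K$, an enumeration of it, and a set $B\subseteq K$ such that $B\not\subseteq\Psi(C)$ for every finite $C\subseteq K$. For the cautious generator, with probability at least $1-\varepsilon$, the set $B\setminus\Psi(E_t)$ is infinite at every round.*

*Proof.* Let $F_t$ be the set of outputs before round $t$. Call $F_t$ *good* if $B\cup S_u\cup F_t$ is coreless for every $u\ge1$. The hypothesis on $B$ makes $F_1=\emptyset$ good.

*One round.* Condition on a transcript for which $F_t$ is good. Repeating $x_1$ preserves goodness. An output drawn from a permitted $\mu$ destroys goodness only if it lies in
$$\bigcup_{u\ge1}P(B\cup S_u\cup F_t).$$
By (F1), this union is increasing. For $u\ge t$, the set $B\cup S_u\cup F_t$ is coreless and contains $E_t$, so the corresponding term has measure at most $\delta_t$. The whole union therefore has measure at most $\delta_t$.

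*All rounds.* Since $\sum_t\delta_t=\varepsilon$, every $F_t$ is good with probability at least $1-\varepsilon$. On this event $B\cup E_t$ is coreless for every $t$. If $B\setminus\Psi(E_t)$ were finite, its union with $E_t$ would be a finite core of $B\cup E_t$. □

### B.3 Without a ladder

We use the following form of Pták's lemma (Pták, 1959; see Hájek & Russo, 2018, Lemma 1.2).

> Let $\mathcal F$ be a family of finite subsets of an infinite set $Y$, closed under taking subsets. Suppose there is $\delta>0$ such that $\sup_{F\in\mathcal F}\mu(F)\ge\delta$ for every finitely supported probability distribution $\mu$ on $Y$. Then some infinite subset of $Y$ has all its finite subsets in $\mathcal F$.

For finite $T$, let $\mathcal F_T$ consist of the finite sets that are contained in $P(A)$ for some coreless $A\supseteq T$. Call a set *$T$-toxic* if it is infinite and all its finite subsets lie in $\mathcal F_T$.

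**Lemma B.2 (A reserve in every language).** *Suppose there is no ladder, and let $K$ be coreless. There are a finite $T\subseteq K$ and an infinite $B\subseteq K$ such that no finite subset of $K$ spans $B$, and no subset of $B$ is $T$-toxic.*

*Proof.* List $K$ as $k_1,k_2,\dots$. Since $K$ is coreless, we can choose recursively
$$q_i\in K\setminus\Psi(\{k_1,\dots,k_i,q_1,\dots,q_{i-1}\}).$$
A finite subset of $K$ spans only finitely many of the $q_i$. So every infinite subset of $Q=\{q_1,q_2,\dots\}$ has the first property.

Suppose no pair $(T,B)$ inside $Q$ has the second. Put $B_0=Q$. Given an infinite $B_{n-1}\subseteq Q$, let $o_n$ be its earliest element, and choose a $\{o_1,\dots,o_n\}$-toxic set $B_n\subseteq B_{n-1}\setminus\{o_n\}$.

The sequence $(o_n)$ is a subsequence of $(q_i)$, so it satisfies the first ladder condition. It satisfies the second because $\{o_{n+1},\dots,o_m\}\subseteq B_n$. This is a contradiction. □

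**Proof of Theorem 4.1.** Section B.1 covers spans with a ladder. Suppose there is none, and run the cautious generator on an admissible class. Take $T$ and $B$ from Lemma B.2 for the target $K$. Work on the event of Lemma B.1, at any round with $T\subseteq S_t$.

The set $Y=B\setminus\Psi(E_t)$ is infinite and has no $T$-toxic subset. By Pták's lemma, some finitely supported $\mu$ on $Y$ satisfies $\mu(F)<\delta_t$ for all $F\in\mathcal F_T$. If $A\supseteq E_t$ is coreless, then $A\supseteq T$, so $P(A)\cap\operatorname{supp}\mu\in\mathcal F_T$. Thus $\mu$ is permitted and $K$ is live.

By Lemma 3.1(a), the generator wins with probability at least $1-\varepsilon$. □

### B.4 Example 4.2

*(i)* Suppose a generator guarantees $q$. Start with any language $K_1$ of the class. In phase $i$, extend the current prefix to an enumeration of $K_i$, and stop at a new round that succeeds with probability at least $q-\eta$.

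A successful output is a literal of $K_i$ whose variable occurs in no example so far. Choose a finite set $J_i$ of such literals so that the event $D_i$, of success at this round with an output in $J_i$, has probability at least $q-2\eta$. Obtain $K_{i+1}$ from $K_i$ by replacing the literals of $J_i$ with their complements, and append these complements to the stream. Then $K_{i+1}$ belongs to the class and contains all the examples so far.

On $D_i$, the history spans everything in all later phases. So the events $D_i$ are pairwise disjoint. There are infinitely many of them, which forces $q\le2\eta$. Hence $q=0$.

*(ii)* The coreless sets are the infinite sets with no complementary pair and at most one negative literal. A ladder is coreless, so two of $o_2,o_3,o_4$ would be positive literals $p_i,p_j$. A coreless set poisoned by both would contain $\neg p_i$ and $\neg p_j$, which is impossible.

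A generator that wins almost surely on $p_1,p_2,\dots$ outputs, with positive probability, some fixed $p_j$ at some fixed round $t<j$. By (F2), it loses with positive probability when this prefix is continued to the assignment whose only false variable is $p_j$. □

## C The spectrum

Fix integers $n\ge1$, $0\le r\le n$ and $k\ge0$. Put
$$N=n+1+k,\qquad p=\frac1{k+2-r/n}.$$

### C.1 The lattice

A *node* is a sequence of positive integers of length between $1$ and $N$. Its *level* is its length, and its *parent* is the sequence with the last entry removed. A nonempty set $A$ of nodes is *aligned* if the parents of its nodes form a chain under the prefix order. An aligned set has

- a *stem* $\tau(A)$, the longest of these parents;
- a *depth* $h(A)=|\tau(A)|+1$;
- an *overshoot set* $O(A)$, the set of levels $i<h(A)$ at which $A$ has a node whose last entry exceeds the $i$th entry of $\tau(A)$.

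Call $A$ *consistent* if it is empty, or if it is aligned and one of the following holds:

- $h(A)\le n$;
- $h(A)=n+1$ and $|O(A)|\le r$;
- $h(A)>n+1$ and $O(A)=\emptyset$.

If $A$ is aligned and $\emptyset\ne A'\subseteq A$, then $\tau(A')$ is a prefix of $\tau(A)$ and $O(A')\subseteq O(A)$. Some finite $A'$ gives equality in both. Also, a failure of alignment is witnessed by two nodes. It follows that a set is consistent if and only if all its finite subsets are.

Let $\mathcal X=\Lambda$ consist of the finite consistent sets, ordered by inclusion, together with a top element $\top$. The meet of two sets is their intersection. Their join is their union if it is consistent, and $\top$ otherwise. A language $K$ is therefore coreless exactly when $\top\notin K$ and $\bigcup K$ is infinite and consistent. Call such a $K$ *clean* if $O(\bigcup K)=\emptyset$.

### C.2 The adversary

Identify each node with its singleton. For a sequence $\tau=(m_1,\dots,m_{\ell-1})$ with $1\le\ell\le N$, let $K_\tau$ consist of all nodes with parent $\tau$, together with the nodes $(m_1,\dots,m_{i-1},m)$ for $i<\ell$ and $m\le m_i$. These languages are coreless and clean. They form an admissible class $\mathcal H^*$.

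*The phases.* Suppose a generator guarantees $q$ on $\mathcal H^*$. In phase $\ell=1,\dots,N$, present the nodes $(m_1,\dots,m_{\ell-1},m)$ for $m=1,2,\dots$. Continued forever, this would complete an enumeration of $K_{(m_1,\dots,m_{\ell-1})}$. Stop at some $m=m_\ell\ge1$ for which the event $D_\ell$, of success at that round for that language, has probability at least $q-\eta$.

*The conflicts.* On $D_i$, the output is a node $(m_1,\dots,m_{i-1},m)$ with $m>m_i$. Together with an example from a later phase $\ell$, it forms an aligned set of depth $\ell$ with an overshoot at level $i$. A history whose join is $\top$ allows no success. So each $D_\ell$ with $\ell>n+1$ is disjoint from all the other events, and on $D_{n+1}$ at most $r$ of $D_1,\dots,D_n$ occur. Hence, for every seed,
$$\frac1n\sum_{i\le n}\mathbf 1_{D_i}+\Bigl(1-\frac rn\Bigr)\mathbf 1_{D_{n+1}}+\sum_{\ell>n+1}\mathbf 1_{D_\ell}\le1 .$$
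Taking expectations gives $(q-\eta)/p\le1$. Thus $\operatorname{val}(\mathcal H^*)\le p$.

### C.3 The generators

Fix any admissible class. Let $s_t$ be the union of the examples. While $s_t$ is empty, nothing is permitted. Afterwards the *state* is the pair $(h(s_t),O(s_t))$, and it is *clean* if $O(s_t)=\emptyset$. A string $x\ne\top$ is *local* if $s_t\cup x$ is aligned and has the same stem and overshoot set as $s_t$.

Each rule below permits all novel local strings in its *active* states, and nothing in other states. Draw one rule with the stated probabilities, which sum to $1$, and apply Lemma 3.1(a).

| rule | probability | active depths, clean state | active depths, unclean state |
|---|---|---|---|
| $G_0$ | $(1-r/n)p$ | $1,\dots,n$ | none |
| $G_R$, for an $r$-subset $R\subseteq\{1,\dots,n\}$ | $p/\binom nr$ each | $R\cup\{n+1\}$ | $1,\dots,n$ |
| $G_\ell$, for $n+1<\ell\le N$ | $p$ each | $\ell$ | $n+1$ |

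*What local outputs can change.* Let $K$ be the target, and let $\tau,h,O$ be the stem, depth and overshoot set of $\bigcup K$. Let $W$ be the union of $\bigcup K$ and all outputs.

The parents of the nodes in an output at round $t$ are prefixes of $\tau(s_t)$, hence of $\tau$. So $W$ is aligned with stem $\tau$. That output has no node at a level above $h(s_t)$. If it overshoots $\tau$ at a level below $h(s_t)$, then by locality that level already lies in $O(s_t)\subseteq O$. Therefore
$$O(W)\subseteq O\cup\{i<h:\text{the rule was active at some round of depth }i\}.\tag{1}$$

*When a rule wins.* Eventually $s_t$ has stem $\tau$ and overshoot set $O$. From then on, every string of $K$ is local. If $W$ is consistent, the join of the history is always a finite set, so $K$ always contains a novel string. Thus a rule wins if $W$ is consistent and the final state $(h,O)$ is active.

*The cases.* If $K$ is clean, then every state along the run is clean.

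1. Let $h\le n$, so that $W$ is consistent. If $K$ is clean, then $G_0$ and the rules $G_R$ with $h\in R$ win, with total probability $(1-r/n)p+(r/n)p=p$. Otherwise all the rules $G_R$ win, with total probability $p$.
2. Let $h=n+1$ and let $K$ be clean. For $G_R$, (1) gives $O(W)\subseteq R$. So all the rules $G_R$ win.
3. Let $h=n+1$ and let $K$ be unclean. For $G_\ell$, (1) gives $O(W)=O$. So all the rules $G_\ell$ win, with total probability $kp$.
4. Let $h>n+1$, so that $K$ is clean. For $G_h$, (1) gives $O(W)=\emptyset$. So $G_h$ wins.

Every clean target is therefore won with probability at least $p$, and $\operatorname{val}(\mathcal H^*)=p$. If $k\ge1$, the same holds for every coreless target, and $\operatorname{Val}(\Psi)=p$.

### C.4 Proof of Theorem 5.1

*Rational values.* With $k\ge1$, the number $p$ ranges over all rationals in $(0,1/2]$. With $k=0$, it ranges over all rationals in $[1/2,1]$.

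*Real values.* Take a sequence of constructions, with values $p_j$, on disjoint copies of the nodes. Call a set consistent if it lies in one copy and is consistent there, and form the lattice as before. Every coreless language lives in one copy, which its first nonempty example reveals.

The generator draws one rule for each copy and uses the rule of the revealed copy. Sections C.2 and C.3 then apply within each copy. So the union of the classes $\mathcal H^*$ has value $\inf_jp_j$, and if every copy has $k\ge1$, so does the span. This gives every class value in $[0,1]$ and every span value in $[0,1/2]$.

*The full spectrum.* For the identity span no string poisons any set, so there is no ladder and the value is $1$. Theorem 4.1 excludes the interval $(1/2,1)$. □

## D Modular lattices

### D.1 Theorem 6.1: the upper bound

Let $(a_\alpha)_{\alpha<\omega^k}$ be a strictly increasing chain of strings, with $k\ge1$ finite. We show that $\operatorname{Val}(\Psi)\le1/k$.

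Put $\gamma_k=0$. In phase $j=k,k-1,\dots,1$, present the strings with indices
$$\gamma_j+\omega^{j-1}m,\qquad m=1,2,\dots.$$
Stop at some $m_j\ge1$, and put $\gamma_{j-1}=\gamma_j+\omega^{j-1}m_j$. The language of phase $j$ consists of the earlier examples and the whole displayed sequence. It is a chain without a greatest element, so it is coreless. As the integers $m_i$ vary, these languages form an admissible class.

Suppose a generator guarantees $q$ on this class. Choose each $m_j$ so that the event $D_j$, of success at the last round of phase $j$, has probability at least $q-\eta$. On $D_j$ the output has index at least $\gamma_{j-1}+\omega^{j-1}$. Every string in the language of a later phase has a smaller index, so it is spanned by this output. The $k$ events are therefore disjoint, and $k(q-\eta)\le1$. □

### D.2 Long intervals

Call an interval $[a,b]$ *$j$-long* if it contains a chain of type $\omega^j+1$. Thus $0$-long means $a<b$.

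**Lemma D.1.** *Part (a) holds in every lattice, and parts (b) and (c) in every modular lattice.*

(a) *If $c_0\le c_1\le\cdots$ and each $[c_i,c_{i+1}]$ is $j$-long, then $\Lambda$ contains a chain of type $\omega^{j+1}$, and $[c_0,e]$ is $(j+1)$-long for every upper bound $e$ of the $c_i$.*

(b) *If $a\le b$ and $[a,b]$ is not $j$-long, then neither is $[a\sqcup c,b\sqcup c]$.*

(c) *If $a\le b\le c$ and neither $[a,b]$ nor $[b,c]$ is $j$-long, then neither is $[a,c]$.*

*Proof.* *(a)* Remove the top of a witnessing chain in each interval and concatenate the chains. Any upper bound $e$ can be placed on top.

*(b)* The map $u\mapsto b\sqcap u$ sends $[a\sqcup c,b\sqcup c]$ monotonically into $[a,b]$. It is injective, because $c\sqcup(b\sqcap u)=(c\sqcup b)\sqcap u=u$.

*(c)* If $u<v$, then $u\sqcap b<v\sqcap b$ or $u\sqcup b<v\sqcup b$. Otherwise we would have $v=(u\sqcup b)\sqcap v=u\sqcup(b\sqcap v)=u$.

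Suppose $(u_\alpha)_{\alpha\le\omega^j}$ is strictly increasing in $[a,c]$. Colour each $\alpha<\omega^j$ by an alternative that holds for the pair $u_\alpha<u_{\alpha+1}$. Some colour class $I$ has order type $\omega^j$. (By induction on $j$, each of the $\omega$ blocks of type $\omega^{j-1}$ has a colour class of full type, and infinitely many blocks agree.)

On $I\cup\{\omega^j\}$, the corresponding map $\alpha\mapsto u_\alpha\sqcap b$ or $\alpha\mapsto u_\alpha\sqcup b$ is strictly increasing. So $[a,b]$ or $[b,c]$ is $j$-long. □

### D.3 Theorem 6.1: the lower bound

Let $\Lambda$ be modular with $1\le d<\infty$, and fix an admissible class. Write $s_t=\bigsqcup S_t$ and $e_t=\bigsqcup E_t$. For $j=1,\dots,d$, permit a novel string $x$ if $[e_t,e_t\sqcup x]$ is not $j$-long. Let $G_j$ be the deterministic generator that Lemma 3.1(a) gives for this rule.

*The invariant.* For $G_j$, the interval $[s_t,e_t]$ is never $j$-long. At the first round it is a single point. If the claim holds at round $t$, then $[s_t,e_t\sqcup\hat x_t]$ is not $j$-long, by Lemma D.1(c). Joining both ends with $x_{t+1}$ gives the claim at round $t+1$, by Lemma D.1(b).

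*The rank of a target.* Call $K$ *$j$-deep* if, for every join $c$ of a finite subset of $K$, some $x\in K$ makes $[c,c\sqcup x]$ $(j-1)$-long. Every coreless $K$ is $1$-deep.

If $K$ is $j$-deep, then from any such join $c_0$ we can build joins $c_0\le c_1\le\cdots$ of finite subsets of $K$, with every step $(j-1)$-long. Lemma D.1(a) gives $j\le d$. Let $j$ be the largest integer for which the target $K$ is $j$-deep.

*The generator $G_j$ wins.* Suppose $K\subseteq\Psi(E_t)$. Then $e_t$ bounds the sequence built from $c_0=s_t$. By Lemma D.1(a), $[s_t,e_t]$ is $j$-long, contrary to the invariant. So $K$ contains a novel string at every round.

Since $K$ is not $(j+1)$-deep, some finite $C\subseteq K$ has a join $c$ such that no interval $[c,c\sqcup x]$ with $x\in K$ is $j$-long. Once $C\subseteq S_t$, we have $c\le e_t$. Joining with $e_t$ and applying Lemma D.1(b) shows that every novel $x\in K$ is permitted. So $K$ is live at all late rounds, and $G_j$ wins.

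A uniform choice among $G_1,\dots,G_d$ therefore guarantees $1/d$. □

### D.4 Corollary 6.2

Identify a sentence with the set of completions in which it is false. Then $\Lambda$ is the Boolean algebra of clopen subsets of $\Omega$, ordered by inclusion. We show by induction on $j$ that $[a,b]$ is $j$-long if and only if $b\setminus a$ meets $\Omega^{(j)}$. The case $j=0$ is immediate.

*Only if.* A $(j+1)$-long interval contains infinitely many consecutive $j$-long intervals. Their set differences are disjoint, and each meets $\Omega^{(j)}$. So the compact set $(b\setminus a)\cap\Omega^{(j)}$ is infinite and contains a point of $\Omega^{(j+1)}$.

*If.* Let $w\in(b\setminus a)\cap\Omega^{(j+1)}$. Choose recursively disjoint clopen sets $V_1,V_2,\dots\subseteq b\setminus a$ that omit $w$ and meet $\Omega^{(j)}$. This is possible because what remains after finitely many choices is a neighbourhood of $w$. Apply Lemma D.1(a) to the sets $a\cup V_1\cup\dots\cup V_i$, with upper bound $b$.

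For $j\ge1$, the lattice contains a chain of type $\omega^j$ exactly when $[\emptyset,\Omega]$ is $j$-long. Hence $d(\Lambda)=\rho$, and Theorem 6.1 applies. □

## E Theories

**Proof of Theorem 7.1.** For a set $A$ of sentences, let $M(A)\subseteq\Omega$ be the closed set of completions that contain $A$. By compactness, $A$ has a finite core if and only if $M(A)$ is open.

*One point to protect.* For each coreless $A$, choose a point $w_A\in M(A)$ that is not interior to $M(A)$. In particular, $w_A$ is not isolated in $\Omega$. If $y$ is true at $w_A$, then $w_A$ lies in $M(A\cup\{y\})$ and is not interior to it, so $y$ does not poison $A$. Hence
$$P(A)\subseteq\{y:y\text{ is false at }w_A\}.\tag{2}$$

*Valid and novel sentences.* Run the cautious generator, and apply Lemma B.1 with $B=K$. With probability at least $1-\varepsilon$, we have $K\not\subseteq\Psi(E_t)$ at every round. On this event, the open set $U=M(E_t)\setminus M(K)$ is nonempty.

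For a nonempty clopen $V\subseteq U$, let $y_V$ be a sentence that is false exactly on $V$. It holds throughout $M(K)$, so it belongs to the deductively closed language $K$. It fails somewhere on $M(E_t)$, so it is novel.

*A permitted distribution.* If $U$ contains an isolated point $w$, then $y_{\{w\}}$ poisons no coreless set, by (2). Its point mass is permitted.

Otherwise $U$ is infinite, so it contains disjoint nonempty clopen sets $V_1,\dots,V_m$ with $m\ge1/\delta_t$. By (2), each coreless set is poisoned by at most one of the sentences $y_{V_i}$. The uniform distribution on them is permitted.

Thus $K$ is live at every round, and the generator wins with probability at least $1-\varepsilon$.

*Probability one can be impossible.* In propositional logic with infinitely many variables, $\Omega$ is the Cantor space. Every complete theory is coreless, and the assignments with finitely many false variables are dense.

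Suppose a generator wins almost surely on an enumeration of one of their theories. There are a round $t$ and a sentence $y$ such that, with positive probability, the output at round $t$ is $y$ and is novel. Then $M(S_t)\setminus M(\{y\})$ is nonempty and open, so it contains an assignment with finitely many false variables. The theory of that assignment contains $S_t$ and $\neg y$, so $y$ poisons it. Continue the stream as an enumeration of this theory. By (F2), the generator loses with positive probability. □
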